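\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Two-Candidate Adversary for Language Generation:\\
Short Proofs for Breadth and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalavasis, Mehrotra, and Velegkas \cite{KMV24} determined which countable
collections of languages can be generated with breadth in the limit. Exact
breadth and unambiguous generation are equivalent to Angluin's condition, while
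approximate breadth and exhaustive generation are equivalent to a weakening of
it. We give a short, self-contained proof of the full theorem. All of its lower
bounds follow from one rule: of two candidate languages, choose one on which the
generator is currently wrong, and reveal its least unseen string. The argument
uses neither phases nor locking sequences. All of the upper bounds follow from
Angluin's learner. The characterization for stable generators, which had its own
diagonalization analysis, becomes a short corollary. We also correct its clause
on exhaustive generation.
\end{abstract}

\section{Introduction}

Learning a language from positive examples is an old problem. Gold \cite{Gol67}
asked the learner to name the language being listed, and Angluin \cite{Ang80}
described the collections for which this is possible. Kleinberg and Mullainathan
\cite{KM24} asked only for new strings of the language, and showed that every
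countable collection then becomes tractable. Their generator, however, may cover
very little of its target.

Kalavasis, Mehrotra, and Velegkas \cite{KMV24} characterized when a generator can
cover all, or nearly all, of the target. Their lower bound builds an enumeration
in phases with three kinds of subphases. For \emph{stable} generators, whose
output eventually stops changing, they reopen that construction and add a
counting argument over infinitely many sublanguages.

\paragraph{Main Questions.} We ask how much of this is needed.
\begin{quote}
\textbf{Question \#1.} \emph{Can breadth be characterized without building an
enumeration in phases?}

\textbf{Question \#2.} \emph{Does stability need a lower-bound argument of its
own?}
\end{quote}

\subsection{Our Contributions and Technical Novelty}

\paragraph{Results for Question \#1.} We reprove the main theorem of \cite{KMV24},
for all countable collections and with no assumption on the generator.

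\begin{inftheorem}[see Theorem~\ref{thm:main}]
Exact breadth and unambiguous generation are each equivalent to Angluin's
condition. Approximate breadth and exhaustive generation are each equivalent to
the weak Angluin condition.
\end{inftheorem}

\noindent\emph{Technical Novelty.} The adversary is the one-line recursion
\eqref{eq:rule}. It chooses each string by checking whether the generator is right
in the current round, and it never looks ahead. We have not seen this proof of the
necessity of tell-tales elsewhere. It also gives both general lower bounds of
\cite{KMV24}, which apply to properties other than breadth.

\paragraph{Results for Question \#2.} The stable case reduces to the unstable one.

\begin{inftheorem}[see Theorem~\ref{thm:stable}]
For stable generators, approximate breadth is equivalent to Angluin's condition.
\end{inftheorem}

\noindent\emph{Technical Novelty.} We replace the ``lazy analysis'' of \cite{KMV24}
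by a direct reduction. The finitely many strings that a stable generator omits
eventually appear in the sample. From then on it has exact breadth on the unseen
strings.

\subsection{Related Work}

\paragraph{Language Generation with Breadth.} Exact breadth, approximate breadth,
unambiguous generation, and stability were defined in \cite{KMV25}. Our reduction
for stable generators is close in spirit to the reductions to identification in
that paper, which were stated for generators with decidable support. Exhaustive
generation is due to Charikar and Pabbaraju \cite{CP24}. Independently of
\cite{KMV24}, they characterized it and proved that exact breadth requires
Angluin's condition. The idea of proving lower bounds for abstract ``unique''
properties comes from \cite{KMV24}.

\paragraph{Classical Inductive Inference.} The shortest earlier route to such lower
bounds that we know is through the locking sequences of Blum and Blum \cite{BB75};
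see \cite{CRS26,MPVZ26} for recent uses, and \cite{KW25} for a topological
treatment of Angluin's theorem. Section~\ref{sec:overview} compares that route with
ours. Tell-tale characterizations of learning with finitely many errors predate
the work on generation \cite{TZ95,BCJ99,LGZ05}.

\paragraph{Ideas We Reuse.} Playing a language against its sublanguages goes back
to Gold \cite{Gol67}, and adversaries that react to the learner's current guess are
familiar in formal learning theory \cite{Kel96}. Selecting the first consistent
language of a list is Gold's identification by enumeration; here the adversary is
the one who uses it. We claim no new idea in the upper bounds. The learner is
Angluin's \cite{Ang80}. Running it with weak tell-tales and gradually deleting
strings from its guess is due to \cite[Lemmas 7.3 and 7.7]{KMV24}, and we only
remove the case analysis. None of our proofs relies on a cited result.

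\section{Preliminaries}

\paragraph{Notation.} We number the strings and identify them with
$\N=\{1,2,\dots\}$. A \emph{language} is an infinite subset of $\N$, and
$\cL=\{L_1,L_2,\dots\}$ is a countable collection of languages. An
\emph{enumeration} of $K$ is a sequence $x_1,x_2,\dots$ whose set of entries is
$K$. We put $S_n=\{x_1,\dots,x_n\}$, and write $A=^*B$ when the symmetric
difference $A\sd B$ is finite. Throughout, $\sim$ stands for either of the
equivalence relations $=$ and $=^*$.

\paragraph{Language Generation in the Limit.} A \emph{generator} is any function,
computable or not, that sends $(x_1,\dots,x_n)$ to a set $G_n\subseteq\N$. For
exhaustive generation it also lists $G_n$ in some order. In that case $w_n$ is the
first string listed, and $W_n=\{w_1,\dots,w_{n-1}\}$.

A \emph{property} is a statement whose truth is determined by the generator, the
input $(x_1,\dots,x_n)$, and a language $K\in\cL$ containing $S_n$. A generator
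\emph{achieves} the property if, for every $K\in\cL$ and every enumeration of $K$,
it holds for $K$ in all but finitely many rounds.

\begin{definition}[Notions of Breadth \cite{KMV25,CP24}]\label{def:breadth}
We consider the following properties.
\begin{itemize}
\item \emph{Exact breadth:} $G_n=K\setminus S_n$.
\item \emph{Unambiguous generation:}
      $|G_n\sd K|<\min_{L\in\cL,\,L\ne K}|G_n\sd L|$.
\item \emph{Approximate breadth:} $G_n\subseteq K$ and $K\setminus G_n$ is finite.
\item \emph{Exhaustive generation:} $G_n\setminus K$ is finite and
      $K\subseteq S_n\cup W_n\cup G_n$.
\end{itemize}
Exhaustive generation is \emph{hallucination-free} if also $G_n\subseteq K$. This
stronger form was the definition in the first version of \cite{CP24}.
\end{definition}

\paragraph{Angluin's Condition.} One definition covers both conditions.

\begin{definition}[Tell-Tales \cite{Ang80,KMV24}]
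A \emph{$\sim$-tell-tale} for $L\in\cL$ is a finite set $T\subseteq L$ such that
every $K\in\cL$ with $T\subseteq K\subseteq L$ satisfies $K\sim L$. The collection
satisfies \emph{Angluin's condition} if each of its languages has an
$=$-tell-tale, and the \emph{weak Angluin condition} if each has an
$=^*$-tell-tale.
\end{definition}

\section{Overview of Results and Techniques}

\subsection{Results on Generation with Breadth}

The main theorem is \cite[Theorem 4.3]{KMV24}, which contains Theorems 3.3 and 3.8
of that paper.

\begin{theorem}[Characterizations of Breadth]\label{thm:main}
Let $\cL$ be a countable collection of languages.
\begin{enumerate}
\item Exact breadth is achievable $\iff$ unambiguous generation is achievable
      $\iff$ $\cL$ satisfies Angluin's condition.
\item Approximate breadth is achievable $\iff$ exhaustive generation is achievable
      $\iff$ $\cL$ satisfies the weak Angluin condition.
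\end{enumerate}
Part 2 also holds with hallucination-free exhaustive generation.
\end{theorem}

Call a property \emph{$\sim$-unique} if, whenever it holds for both $K$ and $L$
with the same generator and the same input, $K\sim L$. This covers the uniqueness
criterion of \cite{KMV24} when $\sim$ is $=$, and their finite non-uniqueness
criterion when $\sim$ is $=^*$. The next statement therefore contains their
Theorems 3.5 and 3.10.

\begin{theorem}[General Lower Bound]\label{thm:lower}
If some generator achieves a $\sim$-unique property, then every language in $\cL$
has a $\sim$-tell-tale.
\end{theorem}

\subsection{Results on Stable Generation with Breadth}

A generator is \emph{stable} if $G_n$ is eventually constant on every enumeration
of every $K\in\cL$. The set $K\setminus S_n$ is never eventually constant. So, as
in \cite[Remark 4.4]{KMV24}, exact breadth for a stable generator means $G_n=K$.

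\begin{theorem}[Characterizations of Stable Breadth]\label{thm:stable}
Let $\cL$ be a countable collection of languages.
\begin{enumerate}
\item Each of exact breadth, unambiguous generation, approximate breadth, and
      hallucination-free exhaustive generation is achievable by a stable generator
      if and only if $\cL$ satisfies Angluin's condition.
\item Exhaustive generation is achievable by a stable generator if and only if
      $\cL$ satisfies the weak Angluin condition.
\end{enumerate}
\end{theorem}

\begin{remark}[A Correction]\label{rem:correction}
Part 1 is \cite[Theorems 3.15 and 4.5]{KMV24}, except that Theorem 4.5 there omits
the qualifier ``hallucination-free.'' The qualifier is needed. Take
$\cL=\{\N,\N\setminus\{1\},\N\setminus\{2\},\dots\}$. The generator that always
lists $\N$ is stable and exhaustive. Yet $\N$ has no $=$-tell-tale, since every
finite set lies in some $\N\setminus\{i\}$. Part 2 is the correct statement without
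the qualifier. It agrees with the discussion of finitely many hallucinations in
\cite[Section 4.5]{KMV24}.
\end{remark}

\subsection{Technical Overview}\label{sec:overview}

\paragraph{Lower Bounds.} The two standard arguments extend the input by one block
at a time.
\begin{itemize}
\item \emph{Phases} \cite[Section 6]{KMV24}. Each phase picks a sublanguage of a
language $L$ without a tell-tale and lists it until the generator succeeds on it.
The phase then restores the skipped strings, or moves outside the sublanguage if
none were skipped. One must handle a phase that never ends and maintain an
invariant between phases.
\item \emph{Locking sequences} \cite{BB75}. A first construction searches, at each
stage, through all finite continuations for one that makes the generator fail on
$L$. This yields a prefix after which no continuation inside $L$ does so. A second
enumeration, of a sublanguage, shows that the prefix gives a tell-tale. This proof
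is short too, but it needs the intermediate lemma and the search.
\end{itemize}
Our proof considers a single run of the generator and extends it one string at a
time. It keeps two candidates: $L$, and the first sublanguage $B\not\sim L$ that
contains the sample. The generator cannot be right about both, so a mistake is
available in \emph{every} round and there is nothing to wait or search for. Taking
the \emph{first} sublanguage keeps $B$ fixed while it is being listed. Taking the
\emph{least} unseen string restores skipped strings automatically. For the
collection in Remark~\ref{rem:correction}, with $\sim$ equality, the adversary just
reveals either the smallest or the second smallest unseen number.

\paragraph{Upper Bounds.} Angluin's learner converges to a language $M\supseteq K$
with $M\sim K$. Each of our generators outputs the learner's current guess with a
finite set removed.

\section{Proofs of Lower Bounds}

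\subsection{The Two-Candidate Adversary (Proof of Theorem~\ref{thm:lower})}

\begin{proof}
Fix a generator and a $\sim$-unique property, and suppose that $L\in\cL$ has no
$\sim$-tell-tale. Then for each finite $S\subseteq L$ there is a first language
$B(S)$ in the list $\cL$ with
\[
S\subseteq B(S)\subseteq L\qquad\text{and}\qquad B(S)\not\sim L .
\]
Let $x_1=\min L$. On input $x_1,\dots,x_n\in L$, the property fails for at least
one of $L$ and $B(S_n)$, by $\sim$-uniqueness. Call such a language $A_n$, and put
\begin{equation}\label{eq:rule}
x_{n+1}=\min\,(A_n\setminus S_n).
\end{equation}
This string exists and lies in $L$, because $A_n$ is an infinite subset of $L$.

If a language equals $A_n$ for infinitely many $n$, then all its strings are
revealed: otherwise \eqref{eq:rule} would produce infinitely many distinct numbers
below an unrevealed one. There are two cases.
\begin{itemize}
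\item If $A_n=L$ infinitely often, then the sequence enumerates $L$.
\item Otherwise $A_n=B(S_n)$ for all large $n$. For these $n$ we have
$S_{n+1}\subseteq B(S_n)$, so $B(S_{n+1})=B(S_n)$, since enlarging $S$ cannot make
an earlier language eligible. Thus $A_n$ is eventually a fixed language $B$ that
contains every $S_n$, and the sequence enumerates $B$.
\end{itemize}
In both cases the sequence enumerates a language of $\cL$ that equals $A_n$
infinitely often. The property fails for it in each of those rounds, so the
generator does not achieve the property.
\end{proof}

\subsection{Breadth (Proof of Necessity in Theorem~\ref{thm:main})}

\begin{proof}
Exact breadth is $=$-unique, because it gives $K=G_n\cup S_n$. Unambiguous
generation is $=$-unique, because two languages cannot each be strictly closer to
$G_n$ than the other. Approximate breadth and both forms of exhaustive generation
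give $K=^*G_n$, so they are $=^*$-unique. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Stability (Proof of Necessity in Theorem~\ref{thm:stable})}

\begin{proof}
Part 2 and the unambiguous case of Part 1 were just proved for all generators. In
the other three cases, on any enumeration of any $K\in\cL$, the output settles on a
set $G\subseteq K$ with $K\setminus G$ finite. For large $n$ this finite set lies in
$S_n$, and so $G_n\setminus S_n=K\setminus S_n$. Hence the generator that outputs
$G_n\setminus S_n$ achieves exact breadth, which requires Angluin's condition.
\end{proof}

\section{Proofs of Upper Bounds}

\subsection{Angluin's Learner}

Suppose that each $L_i$ has a $\sim$-tell-tale $T_i$. Let $M_n$ be the first $L_i$
with $i\le n$ that passes the test
\[
T_i\subseteq S_n\subseteq L_i ,
\]
and let $M_n=L_1$ if none passes.

\begin{lemma}\label{lem:learner}
On every enumeration of every $K\in\cL$, the guess $M_n$ is eventually a fixed
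language $M$ with $M\supseteq K$ and $M\sim K$.
\end{lemma}

\begin{proof}
Call $i$ \emph{good} if $T_i\subseteq K\subseteq L_i$. Any index of $K$ is good, so
there is a least good index $j$. The sets $S_n$ increase to $K$ and each $T_i$ is
finite. Hence a good index passes the test for all large $n$, and any other index
fails it for all large $n$. Applying this to the indices $1,\dots,j$ shows that
eventually $M_n=L_j$. Finally, $T_j\subseteq K\subseteq L_j$ gives $K\sim L_j$.
\end{proof}

\subsection{The Generators (Proof of Sufficiency in Theorems~\ref{thm:main}
and~\ref{thm:stable})}

\begin{proof}
Under Angluin's condition, Lemma~\ref{lem:learner} gives $M_n=K$ for large $n$.
The output $M_n\setminus S_n$ therefore achieves exact breadth. The output $M_n$,
listed in increasing order, is stable and eventually equals $K$. It achieves
unambiguous generation and the other three properties in
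Theorem~\ref{thm:stable}(1).

Under the weak Angluin condition, eventually $M_n=M$, where $M\supseteq K$ and
$M\setminus K$ is finite. The output $M_n$, listed in increasing order, is then
stable and exhaustive, which proves Theorem~\ref{thm:stable}(2). For
Theorem~\ref{thm:main}(2), output instead the infinite set
\[
G_n=M_n\setminus(S_n\cup W_n)
\]
in increasing order, so that $w_n=\min G_n$. Once $M_n$ has settled,
$K\setminus G_n$ lies in the finite set $S_n\cup W_n$. Also
$G_{n+1}\subseteq G_n\setminus\{w_n\}$, so $\min G_n\to\infty$. Eventually $G_n$
avoids the finite set $M\setminus K$, which means $G_n\subseteq K$. This one
generator thus achieves both approximate breadth and hallucination-free exhaustive
generation.
\end{proof}

\begin{remark}[Oracle Access]
The theorems assert that generators exist, but ours are also computable from the
oracles of \cite[Lemmas 7.3 and 7.7]{KMV24}: membership queries to the $L_i$ and an
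enumeration of each $T_i$. In round $n$, replace $T_i$ in the test by the part
enumerated in $n$ steps. For fixed $i$ this part is eventually all of $T_i$, so the
proof of Lemma~\ref{lem:learner} is unchanged. Every output is described by an
index and a finite set of deleted strings.
\end{remark}

\section{Concluding Remarks}

The characterizations of breadth, with and without stability, follow from one
adversary and one learner. The adversary \eqref{eq:rule} shows that determining the
target up to $\sim$ requires $\sim$-tell-tales. Lemma~\ref{lem:learner} shows that
tell-tales suffice to converge to an equivalent superset of the target. The
individual notions of breadth matter only in the choice of $\sim$ and of the finite
set to delete. It would be interesting to know whether a similar round-by-round
adversary simplifies the lower bounds for density-based notions of breadth, such as
those in \cite{KW25}.

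\end{document}
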